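# Recursive Quantile Estimation: An Integral Test for Exponential Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the tail bounds of Chen, Keilbar and Wu (2023) for the stochastic gradient descent (SGD) quantile estimator can be improved by tuning. We keep their unprojected recursion and allow all bounded deterministic step sizes and all deterministic convex averaging weights, which may depend on the sample size $n$ and on the distribution. The distribution function is assumed continuous, with a positive derivative at the quantile. A consistent tuning with exponentially small error probability exists if and only if
$$\int^\infty \frac{dr}{r\,\log\{1/\mathbb P(|X|>r)\}}<\infty .$$
If the integral diverges, we find the best error exponent, including its constant, among tunings that converge at a polynomial rate for smooth compactly supported densities. For the median of Student's $t_\nu$ distribution it is $(\nu\log 2)\,n/\log\log\log n$. If the tuning must be asymptotically efficient, or must use one non-increasing step sequence for all $n$, the integral test is replaced by the existence of an exponential moment. We apply the results to best arm identification with symmetric heavy-tailed rewards.

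**Keywords:** lower bounds, quantiles, stochastic gradient descent, step size schedules, heavy tails

## 1. Introduction

The algorithm of Robbins and Monro (1951) estimates a quantile from a data stream by moving its current value up or down after each observation. When the iterates are averaged (Ruppert, 1988; Polyak and Juditsky, 1992), it has the same limit distribution as the empirical quantile. The empirical quantile has a further property: its error probability is exponentially small in $n$, however heavy the tails of the data. Since the quantile score is bounded, one might expect a well-tuned recursion to share this property.

Chen et al. (2023) studied step sizes proportional to $k^{-\beta}$ with $1/2<\beta<1$. Without any tail assumption, they bounded the probability of a fixed error by $\exp(-cn^{\beta(1-\beta)})$, up to a polynomial factor, and left open whether their bound is optimal. For a smoothed recursion, Chen et al. (2025) obtained the exponent $n^{\min\{\beta,2-2\beta\}}$ for the last iterate. Earlier finite-sample results concern moments (Costa and Gadat, 2021; Gadat and Panloup, 2023) or the geometric median (Cardot et al., 2017).

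In this paper we optimize over all bounded deterministic step sizes and all deterministic convex weights. The outcome depends on the tails of the data through one integral. If it converges, as for lognormal data, an explicit schedule gives the last iterate a sub-Gaussian bound for deviations up to one. If it diverges, as for Student's $t$ distributions, no consistent tuning has an exponential rate. In that case we prove upper and lower bounds whose exponents agree to first order. We also show that, without an exponential moment, an exponential rate is incompatible with asymptotic efficiency. Projections, data-driven step sizes and negative weights are not covered by our lower bounds.

Large deviations for prescribed step sizes go back to Woodroofe (1972); see Bajovic et al. (2022) for strongly convex problems. Khodadadian and Zubeldia (2025) and Agrawal et al. (2026) study heavy tails of averaged iterates in general stochastic approximation. The lower bound closest to ours in scope is that of Fatkhullin et al. (2025), which also covers arbitrary predetermined step sizes and linear output rules. It relies on heavy-tailed gradient noise, whereas our gradients are bounded by one.

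Our arguments build on several known observations. Toulis et al. (2021) note that the quantile recursion recovers slowly from an overshoot. Duffy and Meyn (2010) show how long excursions govern the errors of time averages of reflected random walks. Jain et al. (2019) use knowledge of the horizon to design step sizes for the last iterate. To our knowledge, the integral test and the exact optimal exponent are new.

Section 2 defines the estimators and Section 3 states the results. Section 4 treats best arm identification, Section 5 concludes, and Section 6 contains the main proofs.

We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. For the quantile level $\tau\in(0,1)$, put $\tau_+=\tau$, $\tau_-=1-\tau$ and $\rho=\min(\tau,1-\tau)$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## 2. Overview of the Problem

Let $X,X_1,X_2,\ldots$ be i.i.d. with distribution function $F$ and $\tau$-quantile $Q$. From a constant initial value $Y_1=y$, define
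$$Y_{k+1}=Y_k+\gamma_k\big(\tau-\mathbf 1_{X_k\le Y_k}\big),\quad 1\le k\le n,\qquad \widehat Q_n=\sum_{k=1}^{n+1}w_kY_k. \tag{1}$$
A *tuning* specifies, for each $n$, step sizes $\gamma_k\in[0,c_\gamma]$ and weights $w_k\ge0$ with sum one. The bound $c_\gamma$ does not depend on $n$. The steps and weights may depend on $n$, $\tau$ and $F$, but not on $y$ or on the data. The Polyak-Ruppert tuning of Chen et al. (2023) is
$$\gamma_k=c_\gamma k^{-\beta},\quad 1/2<\beta<1,\qquad w_1=\dots=w_n=1/n. \tag{2}$$
Other examples are the last iterate, suffix averages, constant steps and cyclic schedules.

Let $\mathcal C$ be the class of distributions with an infinitely differentiable, compactly supported density $f$ that is positive at the $\tau$-quantile. We call a tuning

- *consistent for $F$* if $\widehat Q_n\to Q$ in probability under $F$, from every initial value;
- *regular* if, for every distribution in $\mathcal C$ and every initial value, $\mathbb E|\widehat Q_n-Q|=O(n^{-a})$ for some $a>0$;
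- *efficient* if, for every distribution in $\mathcal C$ and every initial value, $\sqrt n\,\mathbb E(\widehat Q_n-Q)\to0$ and $n\mathbb E(\widehat Q_n-Q)^2\to\tau(1-\tau)/f(Q)^2$;
- *classical* if its steps come from one non-increasing sequence that does not depend on $n$, the weights being arbitrary.

Efficient tunings are regular. The tuning (2) is classical and efficient; we check the latter in Subsection 6.4.

It is convenient to measure time by the accumulated step size. For $A\subset[0,\infty)$, let
$$t_k=\sum_{j<k}\gamma_j,\qquad W(A)=\sum_{k:\,t_k\in A}w_k,\qquad N(A)=\#\{k\le n:t_k\in A\}.$$
Thus $W(A)$ is the weight placed on the period $A$, and $N(A)$ is the number of observations spent on it.

## 3. Theoretical Results

We use the following condition, which is weaker than that of Chen et al. (2023).

**Assumption 3.1** *The function $F$ is continuous and has a finite positive derivative at $Q$.*

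The tails enter through $H_\pm(r)=-\log\mathbb P\{\pm(X-Q)>r\}$, $r\ge0$. Define
$$H(r)=\min\Big\{H_+(r)\log\frac1\tau,\ H_-(r)\log\frac1{1-\tau}\Big\},\qquad J(T)=\int_1^T\frac{dr}{rH(r)}.$$
The function $H$ takes values in $(0,\infty]$, is non-decreasing and tends to infinity. Hence
$$J(\lambda r)-J(r)\le\frac{\log\lambda}{H(r)}\le C\log\lambda,\qquad r,\lambda\ge1. \tag{3}$$
The condition $J(\infty)<\infty$ is equivalent to the one in the abstract.

### 3.1 A Lower Bound for All Step Sizes and Weights

**Theorem 3.1** *Let Assumption 3.1 hold with $J(\infty)=\infty$, and fix $x,M,c_\gamma>0$. There are constants $C$ and $T_0$, depending only on $F,\tau,x,M,c_\gamma$, with the following property. Take any $n$, any steps in $[0,c_\gamma]$ and any weights such that $W([T,\infty))\ge1/2$ for some $T\ge T_0$. Then there is a sign $\sigma$ such that, for all $|y-Q|\le M$,*
$$\mathbb P\{\sigma(\widehat Q_n-Q)>x\}\ge\frac12\exp\Big\{-\frac{n}{J(T)-C\log J(T)}\Big\}. \tag{4}$$

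The mechanism is easiest to see for the last iterate. Suppose that all steps go up while the remaining time decreases from $L/\tau$ to $L$. The iterate gains $(1-\tau)L$, which is the most it can lose in the time left. A slightly longer run therefore causes an error. Each upward step costs at most about $H_+(L)$ in the exponent, so the tuning must spend enough observations on every interval $[L,L/\tau]$ of remaining time. Summing these requirements gives $J(T)$. The proof shows that spreading the weights does not help.

### 3.2 A Schedule That Attains the Bound

We specify the remaining times $\ell_k=\sum_{j=k}^n\gamma_j$. Given a small $\delta>0$, a large $L$ and a total time $T>L$, put
$$\Lambda=\frac{(1-2\delta)n}{1+J(T)},\qquad \varepsilon(\ell)=\min\Big\{\frac{H(\delta\ell)}{\Lambda},\frac{\ell}{n}\Big\}.$$
Let $u_0=L$ and $u_{i+1}=u_ie^{\varepsilon(u_i)}$, and let $m$ be the first index with $u_m\ge T$. Set
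$$\ell_k=\begin{cases}u_{m+1-k},&1\le k\le m+1,\\ L(n+1-k)/(n-m),&m+1\le k\le n+1,\end{cases}\qquad\gamma_k=\ell_k-\ell_{k+1}. \tag{5}$$

**Theorem 3.2** *Let Assumption 3.1 hold and let $0<\eta<1$. There are constants $\delta,L,c,C,n_0$, depending only on $F,\tau,\eta$, such that the following holds for $n\ge n_0$ and $C\log n\le T\le n^{1/5}$. The steps (5) are well defined, non-increasing and at most one, and their sum is at most $2T$. For $|y-Q|\le\delta T$ and $0<x\le1$,*
$$\mathbb P(|Y_{n+1}-Q|>x)\le4e^{-cnx^2}+\exp\Big\{-\frac{(1-\eta)n}{1+J(T)}\Big\}. \tag{6}$$
*If also $T/\log n\to\infty$, the same steps give $\mathbb E|Y_{n+1}-Q|=O(n^{-1/2})$ under every distribution satisfying Assumption 3.1, from every initial value.*

The two theorems yield our main conclusion.

**Corollary 3.3** *Let Assumption 3.1 hold.*

*(i) If $J(\infty)<\infty$, some regular tuning satisfies, for every $y$ and all sufficiently large $n$,*
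$$\mathbb P(|\widehat Q_n-Q|>x)\le5e^{-cnx^2},\qquad0<x\le1.$$

*(ii) If $J(\infty)=\infty$, every tuning that is consistent for $F$ satisfies $n^{-1}\log\mathbb P(|\widehat Q_n-Q|>x)\to0$ for all $x>0$ and all $y$.*

*(iii) If $J(\infty)=\infty$, every regular tuning satisfies, for all $x>0$ and all $y$,*
$$\limsup_{n\to\infty}\frac{J(\log n)}{n}\log\frac1{\mathbb P(|\widehat Q_n-Q|>x)}\le1.$$
*For each $\eta\in(0,1)$, there is a regular tuning for which the corresponding lower limit is at least $1-\eta$, for all $x>0$ and all $y$.*

Suppose, for example, that $\mathbb P(\pm X>r)=r^{-\alpha_\pm+o(1)}$ with $\alpha_\pm>0$. The optimal exponent in (iii) is then
$$\min\Big\{\alpha_+\log\frac1\tau,\ \alpha_-\log\frac1{1-\tau}\Big\}\,\frac{n}{\log\log\log n}.$$
It depends neither on $x$ nor on the density at $Q$. This is an asymptotic statement, and the first term of (6) may dominate at practical sample sizes. Finiteness of all moments does not suffice for an exponential rate: tails of order $r^{-\log\log r}$ fail the test, while tails of order $r^{-(\log\log r)^2}$ pass it.

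**Remark 3.4** Chen et al. (2023) obtain uniform consistency over $p$ coordinates when $\log p=o(n^{\beta(1-\beta)})$. Consider independent coordinates with a common initial value and a common law having $J(\infty)=\infty$. The probability that some error exceeds $x$ is $1-\{1-\mathbb P(|\widehat Q_n-Q|>x)\}^p$. By (iii), some regular tuning is uniformly consistent if $\log p\le(1-\eta)n/J(\log n)$, and none is if $\log p\ge(1+\eta)n/J(\log n)$.

### 3.3 Classical and Efficient Tunings

The schedule (5) depends on $n$, and it need not attain the optimal asymptotic variance. The next theorem shows that these features reflect a second threshold.

**Theorem 3.5** *Let Assumption 3.1 hold, and fix $x>0$ and $y$.*

*(i) Suppose that $\mathbb Ee^{a|X|}=\infty$ for all $a>0$. If a tuning is efficient, or if it is classical and consistent for $F$, then*
$$\limsup_{n\to\infty}n^{-1}\log\mathbb P(|\widehat Q_n-Q|>x)=0.$$

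*(ii) If $\mathbb Ee^{a|X|}<\infty$ for some $a>0$, this upper limit is negative for the tuning (2).*

For lognormal data, therefore, one can have efficiency or an exponential rate, but not both.

**Remark 3.6** Monotonicity matters in the definition of a classical tuning. Let $J(\infty)<\infty$, take an integer $b\ge1+4/\delta$, and concatenate the schedules (5) with $(n,T)=(b^{5i},b^i)$ for all large $i$. The steps before epoch $i$ sum to at most $\delta b^i/2$, so eventually each epoch starts within $\delta b^i$ of $Q$. Report the iterate at the end of the last completed epoch. That epoch contains at least a fixed fraction of the data, so (6) gives the bound of Corollary 3.3(i) without knowledge of $n$.

## 4. Application to Best Arm Identification

Consider a fixed number $p\ge2$ of arms with reward distributions $F(\cdot-\theta_i)$, where $F$ is symmetric about zero. The aim is to find, with $n$ pulls, the unique arm $i^*$ with the largest median. Let $e_n$ be the probability of selecting another arm.

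An *elimination policy* has a fixed number of rounds, with deterministic sample sizes $n_1\le n_2\le\dots\le n$ such that $n_1/n\to\alpha>0$. In round $r$, each surviving arm receives the estimate $\widehat Q_{n_r}$, computed from a fixed initial value and $n_r$ of its rewards. Rewards may be shared between rounds. A prescribed positive number of arms with the lowest estimates is then dropped, until one arm remains.

This covers the three policies considered by Chen et al. (2023):

| Policy | $1/\alpha$ |
|---|---|
| Uniform exploration | $p$ |
| Successive rejects (Audibert et al., 2010) | $p\,(1/2+\sum_{i=2}^p1/i)$ |
| Sequential halving (Karnin et al., 2013) | $p\lceil\log_2p\rceil$ |

**Theorem 4.1** *Let $F$ be symmetric and satisfy Assumption 3.1 with $\tau=1/2$ and $J(\infty)=\infty$. Fix an elimination policy. Every tuning that is regular and consistent for $F$ satisfies*
$$e_n\ge\exp\{-(\alpha+o(1))\,n/J(\log n)\}.$$
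*For each $\eta\in(0,1)$, some such tuning satisfies $e_n\le\exp\{-(1-\eta)\alpha n/J(\log n)\}$ for large $n$.*

**Proof** By (3), $J(\log n_r)=J(\log n)+O(1)$. Let $x=1+\max_i(\theta_{i^*}-\theta_i)$. By symmetry, (4) holds for both signs, and by Lemma 6.4(b) it applies in the first round with $T=c\log n_1$. The first estimate of the best arm is therefore below $\theta_{i^*}-x$ with probability at least $\exp\{-(\alpha+o(1))n/J(\log n)\}$. Independently, with probability tending to one, every other arm has an estimate above $\theta_i-1\ge\theta_{i^*}-x$. The best arm is then dropped.

Conversely, the best arm survives if every estimate has error at most $\min_{i\ne i^*}(\theta_{i^*}-\theta_i)/3$. Apply Corollary 3.3(iii) with $\eta/2$, and take a union bound over arms and rounds. ∎

The optimal exponent does not depend on the gaps between the arms. For $p\ge3$, uniform exploration has a strictly larger optimal exponent than the other two policies. This does not conflict with the simulations of Chen et al. (2023), where it performs worst for $t_{10}$ rewards, since those use the tuning (2) and moderate budgets.

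## 5. Conclusion

Under Assumption 3.1, the tails of the data decide how much deterministic tuning can improve the recursion (1). A consistent tuning can have an exponential rate exactly when $J(\infty)<\infty$. Otherwise, the best exponent among regular tunings is $n/J(\log n)$ to first order. For efficient tunings, and for consistent classical tunings, an exponential rate is attainable exactly when the data have an exponential moment.

## 6. Proofs for Results in Section 3

We take $Q=0$. Replacing $(X,Y,\tau)$ by $(-X,-Y,1-\tau)$ preserves (1) almost surely and exchanges $H_+$ and $H_-$. Statements about lower deviations therefore follow from those about upper deviations.

With $G=F-\tau$ and the martingale differences $\xi_k=F(Y_k)-\mathbf 1_{X_k\le Y_k}$, we have
$$Y_{k+1}=Y_k-\gamma_kG(Y_k)+\gamma_k\xi_k,\qquad|\xi_k|\le1. \tag{7}$$
By Assumption 3.1, $G(z)/z$ is bounded above for $z\ne0$, and is bounded away from zero on bounded sets.

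### 6.1 Proof of Theorem 3.1

The first lemma is a drift argument in the manner of Hajek (1982) and of Theorem 3.1 in Chen et al. (2023).

**Lemma 6.1** *Run (1) from $y\ge-M$ with independent observations whose distribution functions are at most $F$. Then $\mathbb EY_k^-\le C_0$ for all $k$, where $C_0$ depends only on $F,\tau,M,c_\gamma$.*

**Proof** Let $d=\tau-F(-1)>0$, $\lambda=d/(2c_\gamma)$ and $u=\lambda\gamma_k\le d/2$. We use $e^{-uz}\le1-uz+u^2$ for $|z|\le1$. The conditional expectation of $e^{-\lambda(Y_{k+1}-Y_k)}$ is at most $1-ud/2$ if $Y_k\le-1$, and at most $1-ud/2+2u$ otherwise. Hence
$$\mathbb Ee^{-\lambda Y_{k+1}}\le(1-ud/2)\,\mathbb Ee^{-\lambda Y_k}+2ue^\lambda.$$
By induction, $\mathbb Ee^{-\lambda Y_k}\le\max(e^{\lambda M},4e^\lambda/d)$. Finally, $z^-\le e^{-\lambda z}/\lambda$. ∎

Take $C_0$ large enough to cover the reflected problem as well, and put $B=x+2C_0+1$. For $U\subset[0,\infty)$, $r>0$ and a sign $\sigma$, say that $(U,r,\sigma)$ *lifts $k$ to height $h$* if there are $0\le s<s'\le t_k$ with $[s,s')\subset U$ and
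$$\min\{\tau_\sigma(s'-s),r\}-(1-\tau_\sigma)(t_k-s')-c_\gamma\ge h. \tag{8}$$

**Lemma 6.2** *Suppose that $H_\sigma(r)<\infty$ and that the indices lifted to height $h>0$ have total weight at least $B/h$. Then, for $|y|\le M$,*
$$\mathbb P(\sigma\widehat Q_n>x)\ge\tfrac12\exp\{-N(U)H_\sigma(r)\}.$$

**Proof** Let $\sigma=+$. Condition on the event that $X_j>r$ for all $j\le n$ with $t_j\in U$, which has probability $e^{-N(U)H_+(r)}$. The observations remain independent, and Lemma 6.1 applies to them.

Let $k$ be lifted, and let $a\le b\le k$ be the first indices with $t_a\ge s$ and $t_b\ge s'$. Then $t_a\le s+c_\gamma$. For $a\le j<b$, step $j$ goes up whenever $Y_j\le r$. By induction,
$$Y_b\ge\min\{Y_a+\tau(t_b-t_a),\ r-c_\gamma\}.$$
Also $Y_k\ge Y_b-(1-\tau)(t_k-s')$. Thus (8) gives $Y_k\ge h-Y_{a(k)}^-$, where $a(k)=a$ is deterministic.

Put $a(k)=k$ for the indices that are not lifted. Then $\widehat Q_n\ge B-\sum_kw_kY_{a(k)}^-$. By Markov's inequality, the last sum is at most $2C_0$ with conditional probability at least $1/2$. ∎

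**Proof of Theorem 3.1** Write $j=J(T)$, which is as large as we wish if $T_0$ is large. The set $\{h\ge j^4:H(2h)\le\sqrt h\}$ is nonempty because $J(\infty)=\infty$. Let $h_*$ be its infimum, and choose a member $h\le2h_*$. We have
$$J(2h_*)\le J(2j^4)+\int_{1}^\infty z^{-3/2}dz\le C\log j.$$
Put $r_0=2jh/\rho$. By (3),
$$J(r_0)\le C\log j<j,\qquad\text{so that }r_0<T. \tag{9}$$
We may assume $j\ge3$ and $h\ge\max(4B,c_\gamma)$. Divide $[T,\infty)$ into consecutive half-open windows of length $h$.

*Case 1: every window has weight at most $B/h$.* The windows have total weight at least $1/2$. Collecting them greedily, we obtain at least $h/(8B)$ disjoint groups, each of weight in $[B/h,2B/h)$.

Extend every window to the left by $2h/\rho$, which is less than $T$ by (9). No point lies in more than $3/\rho$ extended windows. For some group, the union $U$ of its extended windows therefore satisfies $N(U)\le24Bn/(\rho h)$.

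Let $\sigma$ attain the minimum in $H(2h)$. Since $\log(1/\tau_\sigma)\ge\rho$, we have $H_\sigma(2h)\le\sqrt h/\rho$. The triple $(U,2h,\sigma)$ lifts every index in the group to height $h$: take $s'=t_k$ and $s=t_k-2h/\rho$ in (8). For large $j$,
$$N(U)H_\sigma(2h)\le\frac{24Bn}{\rho^2\sqrt h}\le\frac nj,$$
and Lemma 6.2 gives (4).

*Case 2: some window $[u,u+h)$ has weight greater than $B/h$.* Let $L_0=jh$. Given $L_i$, put $r_i=2L_i/\rho$, let $\sigma_i$ attain the minimum in $H(r_i)$, and set
$$\tau_i=\tau_{\sigma_i},\qquad L_{i+1}=(1+3/j)L_i/\tau_i\le r_i.$$
Each $H(r_i)$ is finite because $J(\infty)=\infty$. Let $I$ be the largest index with $L_I\le T$. Then $I\ge1$ by (9), and $r_I>T$. The intervals $U_i=[u-L_{i+1},u-L_i)$, $0\le i<I$, are disjoint subsets of $[0,\infty)$.

Each triple $(U_i,r_i,\sigma_i)$ lifts the whole window to height $h$. Indeed, $\tau_i(L_{i+1}-L_i)\le r_i$ and
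$$\tau_i(L_{i+1}-L_i)-(1-\tau_i)(L_i+h)-c_\gamma=\frac{3L_i}{j}-(1-\tau_i)h-c_\gamma\ge h.$$
By Lemma 6.2, it remains to bound $D=\min_{i<I}N(U_i)H_{\sigma_i}(r_i)$. From (3),
$$J(r_{i+1})-J(r_i)\le\frac{\log(1/\tau_i)+3/j}{H(r_i)}\le\frac{1+3/(\rho j)}{H_{\sigma_i}(r_i)}.$$
Multiply by $D$ and sum over $i<I$. Using (9) and $\sum_iN(U_i)\le n$, we get
$$D\,(j-C\log j)\le\{1+3/(\rho j)\}\,n.$$
This gives (4) after increasing $C$. In neither case does the sign depend on $y$. ∎

### 6.2 Proof of Theorem 3.2

We need a standard bound for contracting recursions.

**Lemma 6.3** *Let $V_{k+1}=(1-\gamma_ka_k)V_k+\gamma_k\xi_k$ for $k\ge s$. Suppose that $V_k$ and $a_k$ are functions of $X_1,\ldots,X_{k-1}$, that $|V_s|\le b$, and that $0<\mu\le a_k\le1/\gamma_k$. Then, for $k>s$ and $x>0$,*
$$\mathbb P\big(|V_k|>be^{-\mu(t_k-t_s)}+x\big)\le2e^{-x^2/(2v_k)},\qquad v_k=\sum_{j=s}^{k-1}\gamma_j^2e^{-2\mu(t_k-t_{j+1})}.$$

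**Proof** For $\lambda>0$, Hoeffding's lemma and $0\le1-\gamma_ja_j\le e^{-\mu\gamma_j}$ give
$$\mathbb E\cosh(\lambda V_{j+1})\le e^{\lambda^2\gamma_j^2/2}\,\mathbb E\cosh(\lambda e^{-\mu\gamma_j}V_j).$$
Iterating, $\mathbb E\cosh(\lambda V_k)\le\exp\{\lambda^2v_k/2+\lambda be^{-\mu(t_k-t_s)}\}$. Apply Markov's inequality with $\lambda=x/v_k$. ∎

**Proof of Theorem 3.2** Choose $\delta<\rho/4$ so small that, for both signs,
$$(1-\delta)(1-2\delta)\Big\{\log\frac1{\tau_\pm+3\delta}-\delta\Big\}\ge(1-\eta/2)\log\frac1{\tau_\pm}. \tag{10}$$
Then choose $L\ge2/\delta$ so large that
$$H(\delta L)\ge1/\delta,\qquad e^{-\delta H_\pm(\delta L)}\log(2/\delta)\le\delta. \tag{11}$$
Throughout, $n$ is sufficiently large.

*Step 1: the schedule.* For $i<m$ we have $\varepsilon(u_i)\le T/n$, so $u_{i+1}\le2u_i$ and $T\le\ell_1\le2T$. Since $\varepsilon$ is non-decreasing, each interval $[u_i,u_{i+1}]$ contributes at least one to the integral in
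$$m\le\int_L^{2T}\frac{d\ell}{\ell\,\varepsilon(\ell/2)}\le\Lambda J(T)+\frac{2n}{L}\le(1-\delta)n.$$
So (5) is well defined.

For $k\le m$, the steps $\gamma_k=\ell_{k+1}(e^{\varepsilon(\ell_{k+1})}-1)$ are non-increasing. By (11) and $\Lambda\le n$, they are at least $L\varepsilon(L)\ge L/(\delta n)$, which is at least the common value of the remaining steps. Moreover,
$$\gamma_k\le C(1+\ell_{k+1})^2/n,\qquad1\le k\le n. \tag{12}$$
In particular, $\max_k\gamma_k\to0$.

*Step 2: the iterates stay in a cone.* Let
$$\mathcal K_k=\{-(\tau-\delta)\ell_k\le Y_k\le(1-\tau-\delta)\ell_k\}.$$
We claim that
$$\mathbb P\Big(\bigcup_{k\le m+1}\mathcal K_k^c\Big)\le\exp\Big\{-\frac{(1-\eta)n}{1+J(T)}\Big\}. \tag{13}$$
For $k\le m$, put $I_k=\mathbf 1_{X_k>\delta\ell_k}$ and $\varepsilon_k=\log(\ell_k/\ell_{k+1})$. For $a\le m+1$, let $b(a)$ be the first index $b\le m+1$ with $\ell_b\le\delta\ell_a$, or $m+1$ if there is none. Then $\sum_{a\le k<b(a)}\varepsilon_k\le\log(2/\delta)$.

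Suppose that $Y_q>(1-\tau-\delta)\ell_q$ for some $q\le m+1$. Let $a\le q$ be the smallest index such that $Y_k>\delta\ell_k$ for all $a\le k\le q$. Since $Y_1\le\delta\ell_1$, we have $a\ge2$, and
$$Y_a\le\delta\ell_{a-1}+\gamma_{a-1}\le2\delta\ell_a.$$

The process $Z_k=Y_k-(1-\tau)\ell_k$ has increments $\gamma_k\mathbf 1_{X_k>Y_k}$, which are at most $\gamma_kI_k$ for $a\le k<q$. Let $b=\min\{q,b(a)\}$. If $b=q$, then $Z_b\ge-\delta\ell_a$ by the choice of $q$. If $b<q$, the same holds because $Y_b>0$ and $\ell_b\le\delta\ell_a$. Therefore
$$\sum_{a\le k<b(a)}\gamma_kI_k\ge Z_b-Z_a\ge(1-\tau-3\delta)\ell_a.$$

The left side is the total length of those intervals $[\ell_{k+1},\ell_k]\subset(0,\ell_a]$ for which $I_k=1$. Among subsets of $(0,\ell_a]$ of given length, the integral of $d\ell/\ell$ is smallest for the interval ending at $\ell_a$. Hence
$$\sum_{a\le k<b(a)}\varepsilon_kI_k\ge\log\frac1{\tau+3\delta}. \tag{14}$$

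For fixed $a$, this is a sum of independent variables. Put $\theta=(1-\delta)\Lambda/\log(1/\tau)$ and $p_k=\mathbb EI_k$. By the definition of $\varepsilon$, we have $\theta\varepsilon_k\le(1-\delta)H_+(\delta\ell_k)$, and so
$$\mathbb Ee^{\theta\varepsilon_kI_k}\le1+\theta\varepsilon_kp_ke^{\theta\varepsilon_k}\le\exp\{\theta\varepsilon_ke^{-\delta H_+(\delta L)}\}.$$
By (11) and (10), the probability of (14) is at most
$$\exp\Big\{-\theta\Big(\log\frac1{\tau+3\delta}-\delta\Big)\Big\}\le\exp\Big\{-\frac{(1-\eta/2)n}{1+J(T)}\Big\}.$$
A union bound over $a$ and the two signs costs a factor $2n$. Since $J(T)\le C\log n$, this proves (13).

*Step 3: concentration from inside the cone.* This step holds for data from any distribution satisfying Assumption 3.1, with constants depending on that distribution. We show that, for $s\le m+1$ and $x>0$,
$$\mathbb P\big(\mathcal K_s,\ |Y_{n+1}|>C_1e^{-c_1\ell_s}+x\big)\le2e^{-cnx^2}+2e^{-cn/\ell_s^3}. \tag{15}$$
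Let $\mathcal N$ be the event that $|\sum_{j=a}^k\gamma_j\xi_j|\le1$ for all $s\le a\le k\le n$. By (12), $\sum_{j\ge s}\gamma_j^2\le C\ell_s^3/n$. The maximal form of Azuma's inequality gives $\mathbb P(\mathcal N^c)\le2e^{-cn/\ell_s^3}$.

Choose $R\ge1$ with $G(R)\ge1-\tau-\delta/2$ and $G(-R)\le-\tau+\delta/2$. Let $s'$ be the first index with $\ell_{s'}\le\delta\ell_s/2$, so that $\ell_{s'}\ge\delta\ell_s/2-1$. Work on $\mathcal K_s\cap\mathcal N$ and let $k\ge s'$. If $Y_j>R$ for all $s\le j\le k$, then (7) gives
$$Y_k\le(1-\tau-\delta)\ell_s-(1-\tau-\delta/2)(1-\delta/2)\ell_s+1\le1,$$
a contradiction. So there is a last $j\in[s,k]$ with $Y_j\le R$. After step $j$ the drift is nonpositive up to index $k$, whence $Y_k\le R+2$. By reflection, $|Y_k|\le R+2$ for all $k\ge s'$.

Let $\mu>0$ be a lower bound for $G(z)/z$ on $0<|z|\le R+2$. Define $V_k$ as in Lemma 6.3, starting from $V_{s'}=Y_{s'}\mathbf 1_{|Y_{s'}|\le R+2}$, with $a_k=\max\{G(Y_k)/Y_k,\mu\}$ and $a_k=\mu$ if $Y_k=0$. The condition $a_k\le1/\gamma_k$ holds for large $n$. On $\mathcal K_s\cap\mathcal N$ we have $V_k=Y_k$. By (12),
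$$v_{n+1}\le\frac Cn\sum_k\gamma_k(1+\ell_{k+1})^2e^{-2\mu\ell_{k+1}}\le\frac{Ce^{2\mu}}n\int_0^\infty(1+\ell)^2e^{-2\mu\ell}d\ell.$$
Lemma 6.3 now yields (15).

*Step 4: conclusion.* If $x<n^{-1/2}$, then (6) is trivial for $c\le1$. Otherwise, let $s\le m+1$ be the largest index with $C_1e^{-c_1\ell_s}\le x/2$. It exists because $T\ge C\log n$. Either $\ell_s=L$, or $\ell_s\le2\ell_{s+1}$ and $s+1$ violates the inequality. In both cases $\ell_s\le C\{1+\log(1/x)\}$, so $\ell_s^{-3}\ge cx^2$. Combining (13) with (15), applied to $x/2$, proves (6).

For the last assertion, use (15) with $s=1$. For large $n$, the event $\mathcal K_1$ holds and $C_1e^{-c_1\ell_1}\le n^{-1/2}$. Since $|Y_{n+1}|\le|y|+2T$, integration gives
$$\mathbb E|Y_{n+1}|\le Cn^{-1/2}+2(|y|+2T)e^{-cn^{2/5}}=O(n^{-1/2}).\qquad∎$$

### 6.3 Proof of Corollary 3.3

We first construct a test distribution $F_0\in\mathcal C$, with quantile zero, whose bias can be bounded below for arbitrary steps. Choose $f>0$ with $f(1+c_\gamma)<\tau/2$. Take a smooth density $f_0$ with compact support in $[-1,\infty)$ such that
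$$F_0(0)=\tau,\qquad F_0(-1/2)\le\tau/2,\qquad f_0(0)=f,\qquad f_0'(0)<0,$$
with $f_0>f$ on $[-1/2,0)$ and $f_0<f$ on $(0,\infty)$.

The function $\tau+fz-F_0(z)$ is positive on $[-1-c_\gamma,\infty)\setminus\{0\}$. It has a positive second derivative at zero and tends to infinity. Hence
$$F_0(z)\le\tau+fz-c\min(z^2,1),\qquad z\ge-1-c_\gamma. \tag{16}$$
Iterates started at $y\ge0$ remain in this range, because every step from $(-\infty,-1]$ goes up.

**Lemma 6.4** *(a) If a tuning is consistent for $F$, then $W([0,t])\to0$ for every fixed $t$. (b) If a tuning is regular, then $W([0,c\log n])\to0$ for some $c>0$.*

**Proof** (a) Start from $y>t$. Then $Y_k\ge y-t$ whenever $t_k\le t$. By Lemma 6.1 with $M=0$,
$$\widehat Q_n\ge(y-t)W([0,t])-2C_0$$
with probability at least $1/2$, where $C_0$ does not depend on $y$. Consistency forces $\limsup_nW([0,t])\le(2C_0+1)/(y-t)$. Let $y\to\infty$.

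(b) Use $F_0$ and $y=1$. By (7) and (16), $\mathbb EY_{k+1}\ge(1-f\gamma_k)\mathbb EY_k$. Since $f\gamma_k\le1/2$, we get $\mathbb EY_k\ge e^{-2ft_k}$. Thus
$$e^{-2ft}W([0,t])\le\mathbb E\widehat Q_n\le Cn^{-a}.$$
Take $t=a\log n/(4f)$. ∎

**Proof of Corollary 3.3** Apply Theorem 3.2 with $T=\min\{H(\log n),\log n\}\log n$, and report the last iterate. Then $T/\log n\to\infty$, so the tuning is regular. By (3), $J(T)\le J(\log n)+1$. Now (6) gives (i) and the second assertion of (iii).

For (ii), Lemma 6.4(a) shows that (4) holds for every fixed $T\ge T_0$ once $n$ is large. Let $n\to\infty$ and then $T\to\infty$.

For the first assertion of (iii), Lemma 6.4(b) permits $T=c\log n$ in (4), and $J(c\log n)=J(\log n)+O(1)$. ∎

### 6.4 Proof of Theorem 3.5

**Proof of (i)** The absence of an exponential moment implies $\liminf_{r\to\infty}H_\sigma(r)/r=0$ for some sign $\sigma$. Take $M\ge|y|$ and $B$ as in Subsection 6.1. By Lemma 6.2, it suffices to prove the following for every large $h$. For infinitely many $n$, there is a set $U$ such that $(U,3h,\sigma)$ lifts weight at least $B/h$ to height $h$, and
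$$N(U)\le Cn/h, \tag{17}$$
with $C$ independent of $h$. By Lemma 6.4, $W([0,t])\to0$ for every fixed $t$.

*Classical tunings with $\sup_kk\gamma_k=\infty$.* Pass to a subsequence with $n\gamma_n\to\infty$. By monotonicity, an interval of fixed length contains $o(n)$ of the points $t_1,\ldots,t_n$.

Split the indices into $q=\lfloor h/(2B)\rfloor$ consecutive blocks of size at most $n/q+2$. Some block $\{a,\ldots,b\}$ has weight at least $2B/h$. The set $U=[(t_a-3h/\rho)^+,t_b)$ lifts each $k$ in this block with $t_k\ge3h/\rho$: take $s'=t_k$ and $s=t_k-3h/\rho$ in (8). These indices have weight at least $2B/h-o(1)$, and $N(U)\le n/q+o(n)$. This proves (17).

In the two remaining cases, let $u$ be the smallest $t$ with $W([0,t])\ge2B/h$, so that $u\to\infty$. Put $U=[0,u-h)$ and $N=N(U)$. Taking $s=0$ and $s'=t_k-h$ in (8) shows that every $k$ with $h+3h/\rho\le t_k\le u$ is lifted. These indices have weight at least $2B/h-o(1)$. It remains to bound $N$.

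*Classical tunings with $k\gamma_k\le A$.* Since $u\le t_{n+1}$, we have $h<t_{n+1}-t_N\le A\{1+\log(n/N)\}$. Hence $N\le ne^{1-h/A}$, which implies (17).

*Efficient tunings.* We show that the first $N$ observations have little influence on the estimate, so that efficiency forces $N/n$ to be small. For small $\theta>0$, define
$$F_\theta=F_0-\theta\psi,\qquad\psi=\min\{F_0/\tau,\ (1-F_0)/(1-\tau)\}.$$
The density ratio $dF_\theta/dF_0$ equals $1-\theta/\tau$ to the left of zero and $1+\theta/(1-\tau)$ to the right. Its variance under $F_0$ is $\theta^2/v$, where $v=\tau(1-\tau)$. Since $1-\psi(z)\le C\min(|z|,1)$, inequality (16) gives
$$F_\theta(z)\le\tau+fz-\theta',\qquad z\ge-1-c_\gamma,\qquad\text{where }\theta'=\theta-C\theta^2>0.$$

Start from zero, and let $\mathbb E_\theta$ refer to independent data with law $F_0$ up to index $N$ and law $F_\theta$ afterwards. Then $\mathbb E_\theta Y_k\ge0$ for all $k$. For $k>N$,
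$$\mathbb E_\theta Y_{k+1}\ge(1-f\gamma_k)\mathbb E_\theta Y_k+\gamma_k\theta',$$
and therefore $\mathbb E_\theta Y_k\ge(\theta'/f)\{1-e^{-f(t_k-t_{N+1})}\}$.

The indices with $t_k\ge u$ have weight at least $1-2B/h$, and they satisfy $t_k-t_{N+1}\ge h-c_\gamma\ge h/2$. Thus
$$\mathbb E_\theta\widehat Q_n\ge(1-\kappa)\theta'/f,\qquad\kappa=2B/h+e^{-fh/2}.$$
The Cauchy-Schwarz inequality, used as in Chapman and Robbins (1951), gives
$$(\mathbb E_\theta\widehat Q_n-\mathbb E_0\widehat Q_n)^2\le\operatorname{Var}_0(\widehat Q_n)\,\{(1+\theta^2/v)^{n-N}-1\}.$$
Put $\theta=a/\sqrt n$ and $\nu=\limsup_nN/n$. Efficiency at $F_0$ yields
$$a^2(1-\kappa)^2\le v\,\{e^{a^2(1-\nu)/v}-1\}.$$
Letting $a\to0$, we obtain $\nu\le2\kappa$, which implies (17). ∎

**Proof of (ii)** Fix a level $z\ge y$, and let $\{a+1,\ldots,b\}\subset\{1,\ldots,n\}$ be a maximal run of indices with $Y_k>z$. Write $q=b-a$, and suppose that $u$ of the steps $a,\ldots,b-1$ go up. Since $Y_b>Y_a$, these steps carry more than a fraction $1-\tau$ of the total step size. Also $1\le\gamma_{a+i-1}/\gamma_{b-1}\le(q/i)^\beta$ for $1\le i\le q$. Therefore
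$$(1-\tau)q\le\sum_{i=1}^u(q/i)^\beta\le\frac{q^\beta u^{1-\beta}}{1-\beta},$$
and so $q\le Cu$. Each of these upward steps has $X_k>z-c_\gamma$. Summing over runs and integrating over $z\ge R$, where $R\ge\max(y,1)$, gives
$$\sum_{k\le n}(Y_k-R)^+\le C\sum_{k\le n}(X_k+c_\gamma-R)^+.$$
Here $C$ does not depend on $R$. Choose $R$ so that the right side has mean at most $nx/2$. By Chernoff's inequality, the event $\mathcal A=\{\sum_{k\le n}(Y_k-R)^+\le nx\}$ has probability at least $1-e^{-cn}$.

Next let $g(z)=\min\{1,(z-x)^+/x\}$ and $\phi(z)=\int_0^zg$. Expand $\phi(Y_{k+1})$ to second order, divide by $\gamma_k$ and sum by parts. With $\gamma_0^{-1}=0$,
$$G(x)\sum_{k\le n}g(Y_k)\le\sum_{k\le n}g(Y_k)\xi_k+\sum_{k\le n}Y_k^+(\gamma_k^{-1}-\gamma_{k-1}^{-1})+\sum_{k\le n}\frac{\gamma_k}{2x}.$$
We have $\gamma_k^{-1}-\gamma_{k-1}^{-1}\le Ck^{\beta-1}$ and $Y_k^+\le Ck^{1-\beta}$. On $\mathcal A$ we also have $\sum_{k\le n}Y_k^+\le(R+x)n$. Splitting at $k=\sqrt n$ shows that the last two sums are $o(n)$, uniformly on $\mathcal A$.

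By Azuma's inequality, $\sum_{k\le n}g(Y_k)\le nx/R$ outside an event of exponentially small probability. Since $z\le2x+Rg(z)+(z-R)^+$, it follows that $\mathbb P(\widehat Q_n>4x)\le Ce^{-cn}$. Reflection completes the proof, as $x$ is arbitrary. ∎

Finally, we check that (2) is efficient in the sense of Section 2. For a distribution in $\mathcal C$, the iterates stay in a bounded interval. Lemma 6.3 then applies to $V_k=Y_k$ from some fixed index on, with $v_k=O(k^{-\beta})$, so $(\mathbb EY_k^4)^{1/4}=O(k^{-\beta/2})$. As in Chen et al. (2023), (7) gives
$$F'(0)\sum_{k\le n}Y_k=\sum_{k\le n}\xi_k+\sum_{k\le n}\frac{Y_k-Y_{k+1}}{\gamma_k}+O\Big(\sum_{k\le n}Y_k^2\Big).$$
After summation by parts, the last two terms have $L^2$ norm $O(n^{\beta/2}+n^{1-\beta})=o(\sqrt n)$. Since $\mathbb E\xi_k^2\to\tau(1-\tau)$, both required limits follow.
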